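# DeGPCA: Decentralized Gap-Free PCA with Optimal Communication Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the leading eigenvalue is isolated, tracking lets a network run the power method with a number of consensus steps per iteration that does not grow with the precision. This paper determines what happens without that assumption. The task is to find a vector whose relative weight on the eigenvalues below $(1-g)\lambda_1$ is at most $\epsilon$. On one machine, this costs no more than an eigengap of relative size $g$. Over a network, it costs strictly more. With $b=\ln(1/\epsilon)$, the optimal amount of consensus is
$$\Theta\Big(\frac{b}{\sqrt g}+\frac{b^2}{\ln(2+b\sqrt g)}\Big).$$
The upper bound comes from a new algorithm, DeGPCA, and improves on the cost $b^2/\sqrt g$ of multi-consensus. The lower bound on the second term allows arbitrary messages. For fixed $g$, two agents that use polynomially many (in $b$) matrix-vector products must exchange $\Omega(d\,b^2/\ln b)$ bits in dimension $d$, and this is attained. We also show that DeEPCA can converge as slowly as $1/T$ when eigenvalues cluster, which contradicts its stated guarantee for two components.

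## 1 Introduction

Principal component analysis (PCA) is often applied to data that are spread over many machines or sensors. In the decentralized setting, agent $j$ holds a symmetric matrix $A_j\in\mathbb R^{d\times d}$ and talks only to its neighbors. The agents want the leading eigenvectors of
$$A=\frac1m\sum_{j=1}^m A_j\succeq0 .$$

The classical method follows each local multiplication with enough gossip to average the results to precision $\epsilon$ (Kempe and McSherry, 2008; Wai et al., 2017). It pays the factor $b=\ln(1/\epsilon)$ twice, once in the number of iterations and once in each iteration. The accelerated method of Aguié et al. (2026) does the same, for a total proportional to $b^2/\sqrt g$ at relative eigengap $g$. Ye and Zhang (2021) introduced DeEPCA to remove the second factor. They adapted gradient tracking (Qu and Li, 2018) to power iterations and proposed it as a basis for decentralized spectral computation in general. Alimisis et al. (2021) obtained a bit complexity that is likewise linear in $b$. All these guarantees assume an eigengap.

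In centralized computation the eigengap is dispensable. One fixes a resolution $g$ and accepts any vector that lies, up to $\epsilon$, in the span of the eigenvectors with eigenvalue above $(1-g)\lambda_1$. Chebyshev iteration finds such a vector as fast as if there were a gap. Gap-free guarantees of this kind are standard for Krylov and streaming methods (Musco and Musco, 2015; Allen-Zhu and Li, 2017; Gu et al., 2026).

Tracking, however, saves communication because successive iterates become equal, and inside a cluster of eigenvalues the iterates keep moving. We ask whether any method keeps the communication per iteration independent of the precision in this case. Our contributions are the following.

1. We prove that none does. For fixed $g$, any two-agent protocol that uses $T$ local products must transmit $\Omega(d\,b^2/\ln(2+T/b))$ bits. The lower bounds for PCA that we know of count matrix-vector products (Simchowitz et al., 2018) or concern Frobenius-norm approximation (Boutsidis et al., 2016). They do not separate gap-free PCA from gapped PCA.
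2. We give an algorithm, DeGPCA, that matches the lower bound along the trade-off between iterations and communication. With the centralized number of iterations, it replaces the product $b^2/\sqrt g$ by the sum $b/\sqrt g+b^2$. With more iterations it communicates less, down to $b^2/\ln b$ for fixed $g$.
3. We show that clusters also matter under an eigengap assumption. On $3\times3$ matrices with a constant gap after the second eigenvalue, DeEPCA needs $\Omega(1/\epsilon)$ iterations to find the top two components.

## 2 Notation

### 2.1 Notation

The largest eigenvalue of $A$ is $\lambda_1>0$, and $w^\star$ is a unit eigenvector for it. We assume $\|A_j\|_2\le\kappa\lambda_1$ for a known $\kappa\ge1$. Throughout, $0<g\le1/10$ and $b=\ln(1/\epsilon)$.

**Definition 1.** Let $\Pi$ be the projector onto the eigenvectors of $A$ with eigenvalue at most $(1-g)\lambda_1$. A vector $x\neq0$ is a *$(g,\epsilon)$-solution* if $\|\Pi x\|\le\epsilon\|x\|$.

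If $\lambda_2\le(1-g)\lambda_1$, this says that $\sin\theta(w^\star,x)\le\epsilon$.

For local vectors $\mathbf x=(x_1,\dots,x_m)$, we write $\bar x$ for their mean, $\tilde{\mathbf x}=(x_j-\bar x)_j$ for their deviation, and $\|\mathbf x\|^2=\frac1m\sum_j\|x_j\|^2$.

### 2.2 Topology of Networks

The network has a symmetric weight matrix $\mathbf L$, supported on its edges and the diagonal, with $0\preceq\mathbf L\preceq I$, $\mathbf L\mathbf 1=\mathbf 1$ and $\gamma=1-\lambda_2(\mathbf L)>0$. Analyses of decentralized power methods use the network through the following property.

**Definition 2.** A *consensus routine* maps $\mathbf x$ and $\rho\in(0,1/2]$ to $\mathbf x'=\mathrm{Mix}(\mathbf x,\rho)$ with
$$\bar x'=\bar x,\qquad \|\tilde{\mathbf x}'\|\le\rho\,(\|\tilde{\mathbf x}\|+1).$$
A *consensus-based algorithm* runs $T$ iterations. In iteration $t$, each agent multiplies at most one vector by its matrix, and the agents call Mix with a preset $\rho_t$ on vectors of norm at most $2^{2^d}$. There is no other access to the matrices or the network. Local computation is otherwise arbitrary, and the algorithm must work with every consensus routine. Its *consensus cost* is $\mathcal C=\sum_t\ln(1/\rho_t)$.

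The additive $1$ and the cap $2^{2^d}$ only limit the dynamic range. Without a limit, an algorithm could hide any message in an exponent.

**Proposition 1** (Chebyshev gossip; see Scaman et al., 2017). *A polynomial in $\mathbf L$ of degree $O(\gamma^{-1/2}\ln(1/\rho))$ is a linear consensus routine.*

Consensus cost $\mathcal C$ therefore means $O(\mathcal C/\sqrt\gamma)$ rounds, with one vector per message.

## 3 Decentralized Gap-Free PCA

---

**Algorithm 1: DeGPCA**

**Input:** a common unit vector $w^0$, an estimate $\hat\lambda\ge\lambda_1$, integers $n,u\ge1$, and $\omega\in(0,1]$.

1. Set $\ell=\lceil16/\sqrt g\rceil$, $\ell_i=2^{u-i}\ell$, $T=n\ell(2^u-1)$ and $\Omega=5T^2/\omega$. Replace $A_j$ by $A_j/\hat\lambda$, and set $x_j=\Omega w^0$.
2. Factor the $T\times T$ matrix $H$ of Lemma 1 as $H=\Lambda D\Lambda^\top$, with $\Lambda$ unit lower triangular and $D$ diagonal. Set $P=I-\Lambda^{-1}$ and $\rho_t=1/(40\kappa^2\sqrt{D_t})$.
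3. For each *stage* $i=1,\dots,u$, run $n$ *blocks* of $\ell_i$ iterations. If iteration $t$ is the $k$-th of its block, compute
$$v_j^t=\begin{cases}x_j,&k=1,\\ 2s_j^{t-1}-x_j,&k=2,\\ 2s_j^{t-1}-s_j^{t-2},&k\ge3,\end{cases}\qquad y_j^t=A_jv_j^t,$$
$$\mathbf s^t=\mathrm{Mix}\Big(\mathbf y^t+\sum_{r<t}P_{tr}(\mathbf s^r-\mathbf y^r),\ \rho_t\Big).\tag{3.1}$$
After each block, reset $x_j$ to four times the average of $s_j^t$ over that block.

**Output:** $x_j$.

---

### 3.1 Main Idea

The tracking step of DeEPCA is (3.1) with the sum replaced by $\mathbf s^{t-1}-\mathbf y^{t-1}$. It predicts that the next consensus correction equals the last one, which is accurate only when the iterates have stopped moving. DeGPCA predicts from the whole history. The total cost of repairing the predictions is then a log-determinant, which measures how many directions the trajectory visits and how many digits it needs in each.

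Higher-order differences were used for dynamic consensus by Zhu and Martínez (2010). Prediction by triangular factorization is the classical innovations method (Kailath, 1968), and the recursion within a block is Nesterov's (1983) with unit momentum.

The new ingredient is a schedule that makes the determinant small. Each block gains a constant number of digits, so we need $un\approx b$ blocks. The long blocks come first and concentrate the iterate on a very narrow band of eigenvalues. As a result, only $n$ directions are needed to all $b$ digits, and about $b$ further directions are needed to $n$ digits each. The total is $nb\approx b^2/u$.

### 3.2 Main Result

The rule for $v_j^t$ is linear. On scalar sequences it has the form $v=Es+\Omega w(e_1-e_2)$, where $E\in\mathbb R^{T\times T}$ is strictly lower triangular and $w$ is the starting value. Along an eigenvector with eigenvalue $1-\mu$, a run with errors $\xi\in\mathbb R^T$ obeys
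$$v=Es+\Omega w(e_1-e_2),\qquad s=(1-\mu)v+\xi.\tag{3.2}$$
Let $F_\mu$ be the matrix of the map $(w,\xi)\mapsto v$. The following lemma places all these trajectories in one ellipsoid of small volume.

**Lemma 1.** *Suppose $\Omega\le T^{O(1)}$. There is a matrix $H\succeq I$, depending only on $n,u,\ell,\Omega$, such that $F_\mu F_\mu^\top\preceq H$ for all $\mu\in[0,1]$ and*
$$\ln\det H=O(T+un^2).$$

**Theorem 1.** *Let $\epsilon\le g/(dm)$, let $1\le u\le b$ be an integer, and let $\lambda_1\le\hat\lambda\le(1+4^{-u-7}g)\lambda_1$. Let $\omega\ge(g/b)^{c_0}$ for a constant $c_0$, on which the other constants may depend. With $n=\lceil Cb/u\rceil$ for a large constant $C$, Algorithm 1 has*
$$T=O\Big(\frac{2^u}{u}\cdot\frac b{\sqrt g}\Big),\qquad \mathcal C=O\Big(T\ln(2\kappa)+\frac{b^2}{u}\Big).$$
*In each of the following cases, every output $x_j$ is a $(g,\epsilon)$-solution and satisfies $\|x_j-\bar x\|\le\epsilon\|\bar x\|$.*

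*(a) Mix is Chebyshev gossip, $\omega=1$, and $w^0$ is uniformly random. The conclusion holds with probability at least $1-\epsilon$, after $O(\mathcal C/\sqrt\gamma)$ rounds.*

*(b) Mix is any consensus routine, and $|\langle w^0,w^\star\rangle|\ge\omega$.*

*(c) $|\langle w^0,w^\star\rangle|\ge\omega$, and (3.1) is replaced by the quantized step (4.3). Each agent then broadcasts $O(d\,\mathcal C)$ bits in total.*

The lower bound holds in a wider model. A *protocol* is any randomized two-agent algorithm in which agent $j$ accesses $A_j$ through exact matrix-vector products. Messages and all other computations are arbitrary. We say that agent 2 *receives at most $B$ bits* if the record of everything it receives takes at most $2^B$ values. Messages to agent 1 are free and may contain real numbers.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $T\ge1$, $M=\lceil2T/g\rceil$, $d\ge M^C$ and $\epsilon\le M^{-C}$, and draw $(A_1,A_2)$ as in Section 5.1. Suppose a protocol makes at most $T$ products in total, agent 2 receives at most $B$ bits, and the output is a $(g,\epsilon)$-solution with probability at least $1/2$. Then*
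$$T\ge\frac{c\,b}{\sqrt g}\qquad\text{and}\qquad B\ge\frac{c\,d\,b^2}{\ln(2+T\sqrt g/b)} .$$

**Corollary 1.** *Let $d=\lceil(b/g)^{C'}\rceil$ for a large absolute constant $C'$, and let $\epsilon\le g/(2d)$. Consider two-agent instances with $A_j\succeq0$ and $\kappa=2$, supplied with $\hat\lambda\in[\lambda_1,(1+2d^{-1/2})\lambda_1]$ and with $w^0$ such that $|\langle w^0,w^\star\rangle|\ge1/d$. The least consensus cost of a consensus-based algorithm that solves every such instance with probability at least $2/3$ is*
$$\Theta\Big(\frac b{\sqrt g}+\frac{b^2}{\ln(2+b\sqrt g)}\Big).\tag{3.3}$$
*Among algorithms with $O(b/\sqrt g)$ iterations, it is $\Theta(b/\sqrt g+b^2)$.*

**Remark 1.** At the centralized iteration count, the optimal consensus cost per iteration is $\Theta(1+b\sqrt g)$. It is independent of the precision exactly when $\ln(1/\epsilon)=O(g^{-1/2})$. For fixed $g$, plain multi-consensus is optimal at that iteration count, yet a slower algorithm beats it by a factor of order $\ln\ln(1/\epsilon)$.

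**Remark 2.** Fix $g$, allow polynomially many products in $b$, and let $d$ be a sufficiently large power of $b$. Theorems 1(c) and 2 then give the bit complexity
$$\Theta\big(d\ln^2(1/\epsilon)/\ln\ln(1/\epsilon)\big),$$
although the answer can be written with $O(d\ln(1/\epsilon))$ bits.

**Remark 3.** The estimate $\hat\lambda$ is a tuning parameter, like the momentum of Aguié et al. (2026). For (3.3), its required accuracy is polynomial in $g/b$ rather than in $\epsilon$, and the lower bound holds even when it is supplied. Our lower bounds concern bits and consensus cost. They do not bound the rounds of a protocol that averages real vectors exactly. DeGPCA assumes exact local arithmetic and stores $O(T)$ vectors per agent.

## 4 Convergence Analysis

### 4.1 Local and Aggregate Variables

After rescaling, $0\preceq A\preceq I$ and $\|A_j\|_2\le\kappa$. A symbol without a time index denotes the whole sequence, with $\|\mathbf s\|^2=\sum_t\|\mathbf s^t\|^2$. Matrices of size $T\times T$ act on the time index, so they commute with the $A_j$ and with averaging over agents. We put
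$$\|\mathbf y\|_H=\|H^{-1/2}\mathbf y\|=\|D^{-1/2}\Lambda^{-1}\mathbf y\|.$$
The part of $E$ within blocks has norm at most $3$, and the part between blocks has norm at most $4\sqrt{2/\ell}$. Hence $\|E\|_2\le5$.

For a family $\mathcal F$ of vectors or matrices with $T$ rows, define
$$\Gamma(\mathcal F)=\inf\{\ln\det(I+K):\ K\succeq FF^\top\text{ for all }F\in\mathcal F\}.$$
The function $\ln\det(I+\cdot)$ is monotone and subadditive on positive semidefinite matrices. It follows that
$$\Gamma(\mathcal F+\mathcal F')\le2\Gamma(\mathcal F)+2\Gamma(\mathcal F'),\qquad\Gamma(E\mathcal F)\le25\,\Gamma(\mathcal F).\tag{4.1}$$
A ball of radius $R$ in a $k$-dimensional subspace has $\Gamma\le k\ln(1+R^2)$.

In (3.2) with $\xi=0$, a block of stage $i$ with input $x=1$ produces $s$-values $q_1(\mu),\dots,q_{\ell_i}(\mu)$. It passes the input $4p_i(\mu)$ to the next block, where $p_i=\ell_i^{-1}\sum_{k=1}^{\ell_i}q_k$. We also use the following objects.

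- $\psi_a(\mu)\in\mathbb R^T$ is the error-free $s$-sequence obtained by giving input $1$ to block $a$. It is zero before that block.
- $\Psi_i=\psi_a$, where $a$ is the first block of stage $i$.
- A vector is *tame* if, for some $\mu\in[0,1]$, its restriction to each block is $\alpha\,(q_k(\mu))_k$ with $|\alpha|\le1$. The factor $\alpha$ may depend on the block.
- $R_\mu$ is the block diagonal part of the map $\xi\mapsto s$.
- $\delta_i=64/\ell_i^2$, so that $\delta_{i+1}=4\delta_i$ and $\delta_u\le g/4$.

### 4.2 Sketch of Proof

Lemma 2 bounds the deviation between agents by $\|\mathbf y\|_H$. The mean follows (3.2) with an error caused by this deviation, and Lemma 1 bounds $\|\bar v\|_H$ by that error. Combining the two bounds shows that all errors stay polynomially bounded, while the leading component at least doubles in each block. To prove Lemma 1, we split every response into a part within one block, a tame part and a growing part. Lemmas 4–6 handle these parts.

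### 4.3 Main Lemmas

The proofs are in Appendix A.

**Lemma 2.** *Let $H\succeq I$ and $\rho_t=\rho/\sqrt{D_t}$ with $\rho\le1/4$. Then (3.1) gives $\bar s=\bar y$ and $\|\tilde{\mathbf s}\|\le2\rho(\|\mathbf y\|_H+\sqrt T)$. Moreover, $\|D^{-1/2}P\|_2\le2$.*

**Lemma 3.** *For $\mu\in[0,1]$, we have $|q_k|\le1$ and $|p_i|\le1$, and the entries of $R_\mu$ are at most $T$ in absolute value. For $\mu\in[\delta_i,1]$, we have $|4p_i|\le1$. For complex $\mu$,*
$$|q_k(\mu)|\le e^{3k\sqrt{|\mu|}}\ \text{ if }|\mu|\le1,\qquad|p_i(\mu)-1|\le22\,\ell_i^2|\mu|\ \text{ if }|\mu|\le\ell_i^{-2}.$$

In Lemmas 4 and 6, $1\le\Omega'\le T^{O(1)}$.

**Lemma 4.** *$\Gamma(\{R_\mu:\mu\in[0,1]\})=O(T)$ and $\Gamma(\{\Omega'\psi:\psi\text{ tame}\})=O(T+un^2)$.*

**Lemma 5.** *For $\mu\in[0,1]$, each $\psi_a(\mu)$ is either tame or the sum of a tame vector and $\alpha\Psi_i(\mu)$, where $|\alpha|\le1$ and $\mu\le\delta_i$.*

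**Lemma 6.** *$\Gamma(\{\Omega'\Psi_i(\mu):1\le i\le u,\ 0\le\mu\le\delta_i\})=O(T+un^2)$.*

### 4.4 Proof of Main Results

**Proof of Lemma 1.** By Lemma 3, a unit error in block $a$ contributes at most $4T\le\Omega$ to the input of block $a+1$. Hence
$$F_\mu=E\,[0,R_\mu]+E\,Q_\mu+\Omega\,[e_1-e_2,\,0],$$
where each of the $T+1$ columns of $Q_\mu$ has the form $\alpha\psi_a(\mu)$ with $|\alpha|\le\Omega$.

Put $\Omega'=\Omega\sqrt{T+1}$. If $K\succeq\Omega'^2\psi_a\psi_a^\top$ for all $a$ and $\mu$, then $K\succeq Q_\mu Q_\mu^\top$. The last summand of $F_\mu$ has $\Gamma=O(\ln T)$. Lemmas 4–6 and (4.1) now give $\Gamma(\{F_\mu\})=O(T+un^2)$. Take $H=I+K$ for a matrix $K$ that witnesses this bound. ∎

**Proof of Theorem 1.** We have $T\ge nu\ell\ge b/\sqrt g$, so $\Omega\le T^{O(1)}$ and Lemma 1 applies. The cost is
$$\mathcal C=T\ln(40\kappa^2)+\tfrac12\ln\det H,$$
which has the stated order.

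*The errors are bounded.* By Lemma 2, $\bar s^t=A\bar v^t+\xi^t$, where $\xi^t=\frac1m\sum_jA_j\tilde v_j^t$. Since $\tilde{\mathbf v}=E\tilde{\mathbf s}$, we have $\|\xi\|\le5\kappa\|\tilde{\mathbf s}\|$. Applying Lemma 1 along each eigenvector of $A$ gives $\|\bar v\|_H\le1+\|\xi\|$. Therefore
$$\|\mathbf y\|_H\le\kappa\big(\|\bar v\|_H+\|\tilde{\mathbf v}\|\big)\le\kappa+10\kappa^2\|\tilde{\mathbf s}\|.$$
Lemma 2 with $\rho=1/(40\kappa^2)$ yields $\|\tilde{\mathbf s}\|\le4\rho(\kappa+\sqrt T)\le\sqrt T/(5\kappa)$. Hence
$$\|\xi\|\le\sqrt T,\qquad\|x_j-\bar x\|\le\sqrt{mT}.$$

*The leading component grows.* Along an eigenvector, the output $\bar x$ is a sum of two kinds of terms. The component of $\Omega w^0$ is multiplied by the factors $4p_i(\mu)$ of all blocks. The component of each $\xi^t$ is multiplied by a number of size at most $4T$ and by the factors of all later blocks. Also, $\sum_t\|\xi^t\|\le T$.

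On the range of $\Pi$ we have $\mu\ge g$, so all factors are at most $1$ in absolute value. For $w^\star$ we have $\mu\le4^{-u-7}g\le1/(64\ell_1^2)$, so all factors are at least $2$ by Lemma 3. Consequently
$$\|\Pi\bar x\|\le\Omega+4T^2,\qquad|\langle\bar x,w^\star\rangle|\ge2^{un}(\Omega\omega-4T^2)\ge2^{un}.\tag{4.2}$$
The first bound holds for every unit $w^0$, and the second holds when $|\langle w^0,w^\star\rangle|\ge\omega$. Now $\ln(mT\Omega)=O(b+\ln C)$, while $un\ge Cb$. Taking $C$ large proves (b).

For (a), the map $w^0\mapsto\langle\bar x,w^\star\rangle$ is linear. By (4.2) at $w^0=w^\star$, its norm is at least $2^{un}$. At a uniformly random unit vector, its absolute value is therefore at least $2^{un}\epsilon/\sqrt d$ with probability at least $1-\epsilon$. This loses only a factor $e^{O(b)}$, which a larger $C$ absorbs.

For (c), agent $j$ forms $\nu_j^t=y_j^t-\sum_{r<t}P_{tr}\hat y_j^r$ and broadcasts its rounding $[\nu_j^t]$ to the grid $d^{-1/2}\mathbb Z^d$. Every agent then computes
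$$\hat y_j^t=\sum_{r<t}P_{tr}\hat y_j^r+[\nu_j^t],\qquad s^t=\frac1m\sum_j\hat y_j^t.\tag{4.3}$$
All agents have the same iterates, and $\|\hat y_j^t-y_j^t\|\le1/2$. Thus $\|\xi\|\le\sqrt T$ and (4.2) holds again.

It remains to count bits. From $\nu_j=\Lambda^{-1}y_j-P(\hat y_j-y_j)$ we get
$$\|D^{-1/2}\nu_j\|\le\kappa(1+\sqrt T)+\sqrt T\le3\kappa\sqrt T.$$
A self-delimiting code for each coordinate transmits $[\nu_j^t]$ in $O(d\ln(2+\|\nu_j^t\|))$ bits. Since $D_t\ge1$, concavity gives
$$\sum_t\ln(2+\|\nu_j^t\|)\le\tfrac12\ln\det H+T\ln(2+3\kappa)=O(\mathcal C).\qquad∎$$

## 5 Lower Bound Analysis

### 5.1 The Hard Distribution

A GOE matrix is $(X+X^\top)/\sqrt{2d}$, where $X$ has independent standard Gaussian entries. Take independent GOE matrices $G_1,G_2$ and set
$$A_j=\frac{3I+\sqrt2\,G_j}{5},\qquad G=\frac{G_1+G_2}{\sqrt2},\qquad\text{so that}\quad A=\frac{3I+G}5 .$$
The matrix $G$ is GOE and is independent of $G_1-G_2$. We use four standard facts.

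- **(F1)** With probability tending to $1$, the extreme eigenvalues of a GOE matrix are within $d^{-1/2}$ of $\pm2$, and its empirical distribution function is uniformly within $d^{-1/2}$ of the semicircle law (Erdős et al., 2012).
- **(F2)** For $p\ge k$, the singular values of a $p\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F3)** Condition on the answers to adaptive queries to a GOE matrix. Its compression to the orthogonal complement of the queries is then distributed as the compression of a fresh GOE matrix (Simchowitz et al., 2018).
- **(F4)** Let $f$ be a polynomial of degree at most $k$, and write $\|f\|_I=\sup_I|f|$. Markov's inequality is $\|f'\|_I\le2k^2\|f\|_I/|I|$. Chebyshev's inequality gives $|f|\le e\|f\|_{[-2,2]}$ within distance $k^{-2}$ of $[-2,2]$. Remez's inequality gives $\|f\|_I\le(4|I|/|J|)^k\|f\|_J$ for measurable $J\subset I$. It also gives $\|f\|_{[-2,2]}\le e^{5k\sqrt{|J|/2}}\|f\|_{[-2,2]\setminus J}$ for $|J|\le2$ (Borwein and Erdélyi, 1995, Section 5.1).

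For large $d$, the pair $(A_1,A_2)$ is an instance of Corollary 1 with probability at least $0.9$, with $\hat\lambda=1+d^{-1/2}$ and $w^0=e_1$.

Fix the protocol's coins so that it still succeeds with probability at least $1/2$. List the queries of both agents in order as $v_1,\dots,v_T$, and append the normalized output $v_{T+1}=x$. Let $\mathcal V$ be the span of these vectors, and let $\mathcal V_2$ be the span of the queries of agent 2.

### 5.2 Sketch of Proof

The output is a polynomial in $G$ applied to random vectors, and this polynomial almost vanishes on most of the spectrum. Dividing it by linear factors gives many independent vectors in $\mathcal V$ whose images under $G$ almost stay in $\mathcal V$. A vector has this property only if it is almost in $\mathcal V_2$, since otherwise $G_2$ sends it in a fresh direction. Agent 2 thus holds a small subspace that captures the action of $G_1$ on many vectors to $\Omega(b)$ digits. Each such vector costs $\Omega(db)$ bits.

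### 5.3 Main Lemmas

The hypotheses of Theorem 2 are in force, with $C$ sufficiently large. The proofs are in Appendix B. For a matrix $Z=[z_1,\dots,z_{T+1}]$ and a polynomial $h(\lambda)=\sum_k\lambda^kh_k$ with coefficients in $\mathbb R^{T+1}$, write $h[G]=\sum_kG^kZh_k$.

**Lemma 7.** *There is a random $Z$ such that, with probability at least $0.95$, $\|Z\|_2\le2$ and the following hold.*

*(i) $v_t\in\mathrm{span}(z_1,\dots,z_t,Gv_1,\dots,Gv_{t-1})$ for all $t$.*

*(ii) For every $h$ of degree at most $T$ and every closed interval $I\subset[-2,2]$ with $|I|\ge2$,*
$$M^{-4}\max_I\|h\|\le\|\mathbf 1_I(G)\,h[G]\|\le\|h[G]\|\le M\max_{[-2,2]}\|h\|.$$

Part (i) is a form of the reduction from adaptive algorithms to block Krylov methods due to Chewi et al. (2024). The next lemma is the main step. From here on,
$$n=\Big\lfloor\frac{b}{200\ln(2+T\sqrt g/b)}\Big\rfloor\ge2 .$$

**Lemma 8.** *Assume the conclusions of Lemma 7, and assume $\|\mathbf 1_{[-2,2-6g]}(G)x\|\le\epsilon$. Then $T\ge b/(35\sqrt g)$. Moreover, there are subspaces $\mathcal Y_0\subset\mathcal Y\subset\mathcal V$ of dimensions $n-1$ and $n$ such that*
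$$\mathrm{dist}(Gy,\mathcal V)\le\epsilon^{1/3}\|y\|\ \ (y\in\mathcal Y),\qquad\mathrm{dist}(Gy,\mathcal Y)\le\epsilon^{1/3}\|y\|\ \ (y\in\mathcal Y_0).$$

**Lemma 9.** *With probability at least $0.95$, every $y\in\mathcal V$ satisfies $\mathrm{dist}(y,\mathcal V_2)\le3\,\mathrm{dist}(Gy,\mathcal V)$.*

**Lemma 10.** *Fix a subspace $\mathcal W$ of dimension at most $d/8$, and let $\eta\le8^{-4}$. Consider the event that $\|G_1\|_2\le3$ and that $\mathrm{dist}(G_1y,\mathcal W)\le\eta\|y\|$ on some $r$-dimensional subspace of $\mathcal W$. Its probability is at most $\eta^{rd/2}$.*

### 5.4 Proof of Main Results

**Proof of Theorem 2.** With probability at least $1/4$, the protocol succeeds, the conclusions of Lemmas 7 and 9 hold, and (F1) holds for $G$, $G_1$ and $G_2$. We work on this event.

The threshold $(1-g)\lambda_1$ corresponds to a point of at least $2-5g-d^{-1/2}\ge2-6g$ on the spectral axis of $G$. Hence Lemma 8 applies, and it gives the bound on $T$.

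By Lemmas 8 and 9, every $y\in\mathcal Y$ is within $3\epsilon^{1/3}\|y\|$ of $\mathcal V_2$. Take a unit vector $y\in\mathcal Y_0$, and let $\hat y$ be its projection onto $\mathcal V_2$. The vector $Gy$ is within $\epsilon^{1/3}$ of an element of $\mathcal Y$ of norm at most $4$, so it is within $13\epsilon^{1/3}$ of $\mathcal V_2$. Hence $G\hat y$ is within $22\epsilon^{1/3}$ of $\mathcal V_2$.

Put $\mathcal W=\mathcal V_2+G_2\mathcal V_2$. Since $G_1=\sqrt2\,G-G_2$,
$$\mathrm{dist}(G_1\hat y,\mathcal W)\le32\epsilon^{1/3}\le\epsilon^{1/4}\|\hat y\|.$$
The projection of $\mathcal Y_0$ onto $\mathcal V_2$ has dimension $n-1$. Thus the event of Lemma 10 occurs for $\mathcal W$, with $r=n-1$ and $\eta=\epsilon^{1/4}$.

Given $G_2$, the subspace $\mathcal W$ is determined by what agent 2 receives. It is therefore one of at most $2^B$ subspaces of dimension at most $2T$, and this list does not depend on $G_1$. A union bound gives
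$$\tfrac14\le2^B\epsilon^{(n-1)d/8}.$$
Since $n\ge2$, the bound on $B$ follows. ∎

**Proof of Corollary 1.** For the upper bounds, apply Theorem 1(b) with $u=\lfloor\log_2(2+b\sqrt g)\rfloor$ and with $u=1$. The supplied $\hat\lambda$ is accurate enough when $C'$ is large. By the estimates in that proof, the vectors passed to Mix have norm at most $T^{O(1)}\sqrt{\det H}\le2^{2^d}$.

For the lower bounds, we choose a consensus routine that conveys few bits. On input $(x_1,x_2)$, put $\Delta=(x_1-x_2)/2$, and let $2^e$ be the least power of two that is at least $\|\Delta\|+1$. Let $q$ be the point nearest to $\Delta$ in a fixed $\rho2^{e-1}$-net, of size at most $(5/\rho)^d$, of the ball of radius $2^e$. Return $(x_1-q,\,x_2+q)$. This satisfies Definition 2.

Agent 1 can learn $x_2$ for free and send $e$ and $q$ in $O(d\ln(1/\rho))$ bits. A consensus-based algorithm thus becomes a protocol with at most $2T$ products and $B=O(d\,\mathcal C)$. It succeeds on the hard distribution with probability at least $0.6$. We also have $\mathcal C\ge T\ln2$.

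If $T\ge b^2/\sqrt g$, there is nothing more to prove. Otherwise Theorem 2 applies when $C'$ is large. It gives $T=\Omega(b/\sqrt g)$ and
$$\mathcal C=\Omega\Big(T+\frac{b^2}{\ln(2+T\sqrt g/b)}\Big).$$
Separating the cases $T\ge b^2$ and $T<b^2$ gives (3.3). Taking $T=O(b/\sqrt g)$ gives the last claim. ∎

## 6 An Example: DeEPCA on a Clustered Spectrum

In place of numerical experiments, we analyze one small instance. For $k$ components, DeEPCA iterates
$$\mathbf S^{t+1}=\mathrm{FastMix}\big((S_j^t+A_jW_j^t-A_jW_j^{t-1})_j,\ K\big),\qquad W_j^{t+1}=\mathrm{QR}(S_j^{t+1}).$$
It starts from $S_j^0=A_jW_j^{-1}=W^0$ and aligns the column signs with $W^0$. Take $k=2$, two agents labeled $\pm$, and
$$A_\pm=\begin{pmatrix}1&\delta&0\\ \delta&1&\pm\frac12\\0&\pm\frac12&\frac12\end{pmatrix},\qquad\mathbf L=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad W^0=\Big[e_1,\ \frac{e_2+e_3}{\sqrt2}\Big].$$
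For small $\delta>0$ we have $0\preceq A_\pm\preceq2I$, and $A$ has eigenvalues $1+\delta$, $1-\delta$ and $1/2$. The target subspace is $U=\mathrm{span}(e_1,e_2)$, and the initial angle is $\pi/4$. Solving the two-term recursion of FastMix shows that it multiplies the deviation by
$$\rho_K=\big(1+K(\sqrt3-1)\big)(2-\sqrt3)^K .$$

**Proposition 2.** *Let $K\ge10$, $T\ge2$ and $\delta=1/(100T)$. After $T$ iterations, some agent has $\sin\theta_2(U,W_j^T)\ge\rho_K/(300T)$.*

**Proof.** The first columns $s_\pm^t$ and $w_\pm^t$ evolve independently of the second columns. Put $\tilde s=(s_+-s_-)/2$ and $z^t=\bar s^t/\|\bar s^t\|$. We show by induction on $t\le T$ that
$$\|\tilde s^t\|\le0.001\delta,\qquad|z_3^t|\le0.02\delta,\qquad\|\bar s^t-z^{t-1}\|\le1.02\delta\ \ (t\ge1).$$
These bounds give $\|z^t-z^{t-1}\|\le2.04\delta$ and $\|z^t-e_1\|\le0.021$. The sign rule therefore selects $w_\pm^t=s_\pm^t/\|s_\pm^t\|$, and $\|w_\pm^t-z^t\|\le0.003\delta$.

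Tracking preserves the mean, so
$$\bar s^{t+1}=\tfrac12\sum_\pm A_\pm w_\pm^t=z^t+\delta(z_2^t,z_1^t,0)^\top-\tfrac12z_3^te_3+r,\qquad\|r\|\le0.006\delta.\tag{6.1}$$
This gives the second and third bounds at $t+1$. For the first bound, $\tilde s^1=0$ because $A_+e_1=A_-e_1$. For $t\ge1$,
$$\tilde s^{t+1}=\rho_K\Big(\tilde s^t+\tfrac12(A_+-A_-)(z^t-z^{t-1})+r'\Big),\qquad\|r'\|\le0.012\delta.\tag{6.2}$$
Since $\rho_K\le1/5000$, the induction is complete.

The second coordinate of (6.1) gives $z_2^{t+1}-z_2^t\ge(0.979-0.006-0.022)\delta\ge0.9\delta$. The third coordinate of (6.2) then gives $\tilde s_3^T\ge\rho_K(0.45-0.013)\delta$. Hence one agent has $|e_3^\top w_\pm^T|\ge\rho_K\delta/3$. ∎

Theorem 1 of Ye and Zhang (2021), as stated in the arXiv version, gives a bounded $K$ and a geometric rate that are uniform in $\delta$ on these instances. It therefore fails for $k=2$. The faulty step is their Lemma 8, which bounds the distance between two bases by angles between subspaces, although a basis can rotate within a fixed subspace. The example does not affect the linear rate for a single isolated eigenvector.

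## 7 Conclusion

Without an eigengap, the communication needed for decentralized PCA is superlinear in the number of digits. For fixed resolution it grows like $\ln^2(1/\epsilon)/\ln\ln(1/\epsilon)$, and DeGPCA attains this order together with the optimal dependence on the resolution. Two questions remain open. One is whether the bit lower bound survives when the agents may read their matrices in full. The other is the optimal cost of $k$ gap-free components.

## Appendix A. Proof of Lemmas in Section 4.3

### A.1 Proof of Lemma 2

Mix preserves means, so $\bar s^t=\bar y^t$ by induction. Since $H\succeq I$, its Schur complements satisfy $D_t\ge1$, and $\|D^{-1/2}\Lambda^{-1}\|_2\le1$. Hence $\|D^{-1/2}P\|_2\le2$.

The deviations of the inputs to Mix form the sequence $\Lambda^{-1}\tilde{\mathbf y}+P\tilde{\mathbf s}$. Taking the $\ell_2$ norm of the guarantee in Definition 2 over $t$ gives
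$$\|\tilde{\mathbf s}\|\le\rho\big(\|\tilde{\mathbf y}\|_H+2\|\tilde{\mathbf s}\|+\sqrt T\big).$$
The claim follows from $\|\tilde{\mathbf y}\|_H\le\|\mathbf y\|_H$ and $\rho\le1/4$. ∎

### A.2 Proof of Lemma 3

The recursion within a block has characteristic roots $z_\pm=1-\mu\pm\sqrt{\mu^2-\mu}$, and $q_k=(z_+^k+z_-^k)/2$. For $\mu\in[0,1]$ the roots are conjugates $z,\bar z$, with
$$|z|^2=1-\mu,\qquad|1-z|^2=\mu.\tag{A.1}$$
Thus $|q_k|\le1$ and $|p_i|\le1$. Summing the geometric series gives $|p_i|\le2/(\ell_i\sqrt\mu)$, which is at most $1/4$ for $\mu\ge\delta_i$.

Each block of $R_\mu$ is lower triangular Toeplitz with generating function $1/((1-z\zeta)(1-\bar z\zeta))$. The coefficient of $\zeta^k$ is at most $k+1\le T$ in absolute value.

For complex $|\mu|\le1$ we have $|z_\pm|\le1+3\sqrt{|\mu|}$, which bounds $q_k$. It follows that $|p_i-1|\le e^3+1\le22$ on the disc $|\mu|\le\ell_i^{-2}$. Since $p_i(0)=1$, the Schwarz lemma gives the last claim. ∎

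### A.3 Proof of Lemma 4

Let $\nabla$ be the backward difference within each block. It is unit lower triangular with $\|\nabla\|_2\le2$. If $(\nabla^rF)(\nabla^rF)^\top\preceq W$ for all $F\in\mathcal F$, then
$$\Gamma(\mathcal F)\le\ln\det\big(\nabla^r(\nabla^r)^\top+W\big)\le\ln\det(4^rI+W).\tag{A.2}$$

For the first claim, we show that $|1-\zeta|^3\le48\,|1-z\zeta|\,|1-\bar z\zeta|$ when $|\zeta|=1$.

- If $|1-\zeta|\ge2\sqrt\mu$, each factor on the right is at least $|1-\zeta|/2$ by (A.1), which suffices.
- Otherwise the left side is at most $8\mu^{3/2}$. Both factors are at least $1-|z|\ge\mu/2$. The larger one is also at least $|z-\bar z|/2=\sqrt{\mu(1-\mu)}$, so it is at least $\sqrt\mu/3$. The product is at least $\mu^{3/2}/6$.

The generating function of each block of $\nabla^3R_\mu$ is therefore analytic and bounded by $48$ on the closed unit disc. Hence $\|\nabla^3R_\mu\|_2\le48$, and (A.2) gives $O(T)$.

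Now let $\psi$ be tame. By (A.1), the entry of $\nabla^r\psi$ at position $k>r$ of a block is at most
$$\mu^{r/2}(1-\mu)^{(k-r)/2}\le(r/k)^{r/2}.$$
For $k\le r$ it is at most $2^r$. In both cases it is at most $(4r/k)^{r/2}$.

Choose a constant $r$ with $T\Omega'^2\le T^{r/4}$, and put $k_0=4rT^{1/4}$. Any $f\in\mathbb R^T$ satisfies $ff^\top\preceq T\,\mathrm{diag}(f_t^2)$. So (A.2) applies with $W$ diagonal and equal to $(k_0/k)^r$ at position $k$ of each block. There are $un$ blocks and $\sum_{k\le k_0}\ln(k_0/k)\le k_0$, so the bound is $O(T+unT^{1/4})$. Finally,
$$unT^{1/4}\le un^2+u\sqrt T=O(un^2+T),$$
because $u\le\log_2T$. ∎

### A.4 Proof of Lemma 5

Starting from the stage that contains block $a$, let $i$ be the first stage with $|4p_i(\mu)|>1$. If there is none, $\psi_a$ is tame. Otherwise $\mu<\delta_i$ by Lemma 3.

If stage $i$ comes after the stage of block $a$, the part of $\psi_a$ before stage $i$ is tame, and the rest is $\alpha\Psi_i$ with $|\alpha|\le1$.

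If block $a$ lies in stage $i$ and is preceded by $r$ blocks of that stage, take $\alpha=(4p_i)^{-r}$. Then $\psi_a-\alpha\Psi_i$ is supported on those $r$ blocks. Its amplitudes there are $-(4p_i)^{r'-r}$ for $0\le r'<r$, so it is tame. ∎

### A.5 Proof of Lemma 6

Consider a time index $t$ at position $k$ of the $(r+1)$-th block of stage $j$. Define
$$f_t=(4p_j)^rq_k,\qquad\pi_j=\prod_{j'\ge j}p_{j'}^{\,n}.$$
The $t$-th entry of $\Psi_i$ is zero for $j<i$. For $j\ge i$ it is
$$(\Psi_i)_t=4^{n(j-i)}f_t\prod_{i\le j'<j}p_{j'}^{\,n}.\tag{A.3}$$
Let $0\le\mu\le\delta_i$. Then $\|\Psi_i(\mu)\|\le4^{un}\sqrt T$. We approximate $\Psi_i(\mu)$ by two subspaces that depend on neither $i$ nor $\mu$.

*A coarse approximation of dimension $n$.* Put $r_j=1/(64\ell_j^2)$. On the complex disc of radius $r_j$, Lemma 3 gives
$$\prod_{j'\ge j}|p_{j'}|\ge1-\frac{22}{64}\cdot\frac43\ge\frac12.$$
Hence $\theta_t=f_t/\pi_j$ is analytic and bounded by $e^{O(n)}$ on that disc. Let $\theta_t^{<n}$ be its Taylor polynomial of degree $n-1$ at $0$. As $\mu$ varies, the vectors $(4^{nj}\theta_t^{<n}(\mu))_t$ lie in a fixed space $\mathcal J$ of dimension at most $n$. So does the vector $\phi$ with entries
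$$\phi_t=4^{n(j-i)}\pi_i(\mu)\,\theta_t^{<n}(\mu),$$
which is defined on all stages.

We have $|\pi_i(\mu)|\le1$ and $\mu/r_j\le4^{6+i-j}$. There are two cases.

- If $j\ge i+7$, then $(\Psi_i)_t=4^{n(j-i)}\pi_i\theta_t$. Cauchy's estimate for the Taylor remainder gives
$$|(\Psi_i)_t-\phi_t|\le4^{n(j-i)}\,e^{O(n)}\,4^{n(6+i-j)}=e^{O(n)}.$$
- If $j\le i+6$, then $|(\Psi_i)_t|\le4^{7n}$. Cauchy's estimate for the coefficients gives
$$|\phi_t|\le4^{n(j-i)}\,n\,e^{O(n)}\,4^{n(6+i-j)}=e^{O(n)}.$$

Therefore $\mathrm{dist}(\Psi_i(\mu),\mathcal J)\le e^{O(n)}\sqrt T$.

*A fine approximation of dimension $O(u(n+\ln T))$.* By Lemma 3, $|f_t|\le e^{O(n)}$ on the disc of radius $4\delta_j\le1$. Fix $n'\ge n$. Let $\mathcal J_j$ be spanned by the first $n'$ Taylor coefficients of the vector $(f_t)_t$ restricted to stage $j$.

For $j\ge i$ we have $\mu/(4\delta_j)\le4^{-(j-i+1)}$. By (A.3), the restriction of $\Psi_i(\mu)$ to stage $j$ is approximated by an element of $\mathcal J_j$ with entrywise error at most
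$$4^{n(j-i)}e^{O(n)}4^{-n'(j-i+1)}\le e^{O(n)}4^{-n'}.$$
Some $n'=O(n+\ln T)$ makes this at most $1/(\Omega'\sqrt T)$. Then $\Omega'\Psi_i(\mu)$ is within distance $1$ of $\mathcal J'=\mathcal J+\sum_j\mathcal J_j$.

*Conclusion.* Project $\Omega'\Psi_i(\mu)$ onto $\mathcal J$, onto $\mathcal J'\cap\mathcal J^\perp$, and onto $\mathcal J'^\perp$. The three projections have norms at most $e^{O(un+\ln T)}$, $e^{O(n+\ln T)}$ and $1$, respectively. By (4.1),
$$\Gamma=O\big(n(un+\ln T)+u(n+\ln T)^2+T\big)=O(un^2+T),$$
where we again used $u\le\log_2T$. ∎

## Appendix B. Proof of Lemmas in Section 5.3

### B.1 Proof of Lemma 7

*Construction of $Z$.* Condition on $G_1-G_2$. Each local product can then be obtained from one product with $G$, so $v_t$ is a function of $Gv_1,\dots,Gv_{t-1}$. Let $\zeta_1,\dots,\zeta_{T+1}$ be independent $N(0,I/d)$ vectors.

Put $\mathcal K_t=\mathrm{span}(z_s,Gv_s:s<t)$. As a function of the past, choose a unit vector $e\perp\mathcal K_t$ with $v_t\in\mathcal K_t+\mathbb Re$. Define $z_t$ by keeping the component of $\zeta_t$ in $\mathcal K_t$ and rotating its other component into the direction $e$. Then (i) holds almost surely.

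We have $z_t=O\zeta_t$ for an orthogonal map $O$ that fixes $\mathcal K_t$ pointwise and depends only on the past and on $\zeta_t$. The space $\mathcal K_t$ contains all earlier queries and answers. By (F3), the conditional law of $G$ is invariant under conjugation by $O$. The law of each later $\zeta_s$ is invariant under $O$ as well.

Consider an event that is invariant under simultaneous rotation of a matrix and $T+1$ vectors. By the preceding paragraph, it has the same probability for the two tuples
$$(G,z_1,\dots,z_t,\zeta_{t+1},\dots)\qquad\text{and}\qquad(G,z_1,\dots,z_{t-1},\zeta_t,\dots).$$
Both (ii) and $\|Z\|_2\le2$ are such events. By induction on $t$, it suffices to prove them for a Gaussian $Z$ independent of $G$.

*The norm bounds.* The bound $\|Z\|_2\le2$ follows from (F2). In an eigenbasis of $G$ with eigenvalues $\tau_i$, the $i$-th coordinate of $h[G]$ is $\langle Z_i,h(\tau_i)\rangle$. The rows $Z_i$ are independent $N(0,I/d)$ vectors. Thus
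$$\|h[G]\|\le\|Z\|_F\max_i\|h(\tau_i)\|,$$
and (F1) and Chebyshev's inequality give the upper bound in (ii).

For the lower bound, divide $[-2,2]$ into cells of length $\sigma=M^{-4}$. Each cell has semicircle mass at least $0.18\sigma^{3/2}$. By (F1), it contains $\beta^2d$ eigenvalues for some $\beta$ with $\beta^2\ge M^{-7}$. By (F2) and a union bound over the cells, the corresponding rows of $Z$ form a matrix with singular values in $[\beta/2,2\beta]$.

Let $\|h\|$ attain its maximum $h_I$ over $I$ at $\tau$. Choose a cell inside $I$ whose points are all within $2\sigma$ of $\tau$. On this cell, Markov's inequality gives $\|h(\tau_i)-h(\tau)\|\le2\sigma T^2h_I$. The coordinates of $h[G]$ that belong to the cell therefore have norm at least
$$\frac\beta2h_I-2\beta\sqrt{T+1}\cdot2\sigma T^2h_I\ge\frac\beta4h_I\ge M^{-4}h_I.\qquad∎$$

### B.2 Proof of Lemma 8

*Difference quotients stay in $\mathcal V$.* By Lemma 7(i), $v_t=h^{(t)}[G]$, where $h^{(t)}$ is a constant plus a linear combination of the polynomials $\lambda h^{(s)}$ with $s<t$. Define
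$$\partial_ah=\frac{h(\lambda)-h(a)}{\lambda-a}.$$
Since $\partial_a(\lambda h)=h+a\,\partial_ah$, induction shows that $\partial_ah^{(t)}\in\mathrm{span}(h^{(s)}:s<t)$.

Let $h=h^{(T+1)}$, which has degree at most $T$ and satisfies $x=h[G]$. For $i=1,\dots,n$, put $a_i=2-7g-ig/n$ and $y_i=(\partial_{a_i}h)[G]$. Then
$$y_i\in\mathcal V,\qquad Gy_i=a_iy_i+x-Zh(a_i).\tag{B.1}$$

*The polynomial is not tiny on a set of definite size.* Lemma 7(ii) gives
$$\max_{[-2,2-6g]}\|h\|\le M^4\epsilon,\qquad h_{\max}:=\max_{[-2,2]}\|h\|\ge1/M.\tag{B.2}$$
Choose a unit vector $e$ such that $f=\langle e,h\rangle$ attains the value $h_{\max}$ on $[-2,2]$. Let
$$J=\{\lambda\in[-2,2]:|f(\lambda)|\ge\epsilon^{1/4}h_{\max}\}.$$
By (B.2), $J\subset(2-6g,2]$. Remez's inequality gives $\epsilon^{-1/4}\le e^{5T\sqrt{|J|/2}}$, and so
$$6g\ge|J|\ge\frac{b^2}{200T^2}.\tag{B.3}$$
This proves $T\ge b/(35\sqrt g)$. In particular, $n\le b\le M$.

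*The quotients are independent.* For $c\in\mathbb R^n$, write
$$r(\lambda)=\sum_i\frac{c_i}{\lambda-a_i}=\frac{Q(\lambda)}{\prod_i(\lambda-a_i)},\qquad\deg Q\le n-1.$$
The points $a_i$ are equally spaced, so
$$|Q(a_i)|=|c_i|\,(g/n)^{n-1}(i-1)!\,(n-i)!\ge|c_i|\Big(\frac g{2e}\Big)^{n-1}.$$
Apply Remez's inequality to $Q$ and $J\subset[2-8g,2]$, and bound the denominator of $r$ by $(8g)^n$. This gives a point $\lambda\in J$ with
$$|r(\lambda)|\ge\Big(\frac{|J|}{512e\,g}\Big)^{n-1}\|c\|_\infty\ge\Big(2+\frac{T\sqrt g}b\Big)^{-21n}\|c\|_\infty\ge\epsilon^{1/8}\|c\|_\infty .$$
The last two steps use (B.3) and the definition of $n$.

At this point,
$$\sum_ic_i\,\partial_{a_i}h(\lambda)=r(\lambda)h(\lambda)-\sum_i\frac{c_i\,h(a_i)}{\lambda-a_i}.$$
Since $\lambda-a_i\ge g\ge1/M$, the norm of the right side is at least $(\epsilon^{3/8}M^{-2}-M^5\epsilon)\|c\|_1$. By Lemma 7(ii) and $\epsilon\le M^{-C}$, the vector $y=\sum_ic_iy_i$ satisfies
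$$\|y\|\ge\epsilon^{1/2}\|c\|_1.$$

Hence $\mathcal Y=\mathrm{span}(y_1,\dots,y_n)$ has dimension $n$, and
$$\Big\|\sum_ic_iZh(a_i)\Big\|\le2M^4\epsilon\|c\|_1\le\epsilon^{1/3}\|y\|.$$
The first distance bound now follows from (B.1) and $x\in\mathcal V$. For the second, let $\mathcal Y_0$ consist of the combinations with $\sum_ic_i=0$, in which the term $x$ cancels. ∎

### B.3 Proof of Lemma 9

Condition on $G_1$ and on the answers to the queries of agent 2. This determines the run, and hence the subspace
$$\mathcal U=\mathcal V+G_1\mathcal V+G_2\mathcal V_2,$$
whose dimension is at most $3T+2$. By (F3), the block of $G_2$ from $\mathcal V\cap\mathcal V_2^\perp$ to $\mathcal U^\perp$ has independent $N(0,1/d)$ entries. By (F2), its smallest singular value is at least $1/2$ with probability at least $0.95$.

For $y\in\mathcal V$, the component of $\sqrt2\,Gy$ in $\mathcal U^\perp$ is this block applied to the component of $y$ in $\mathcal V_2^\perp$. Therefore
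$$\mathrm{dist}(Gy,\mathcal V)\ge\mathrm{dist}(Gy,\mathcal U)\ge\frac{\mathrm{dist}(y,\mathcal V_2)}{2\sqrt2}.\qquad∎$$

### B.4 Proof of Lemma 10

Let $k=\dim\mathcal W$. The block $X$ of $G_1$ from $\mathcal W$ to $\mathcal W^\perp$ has independent $N(0,1/d)$ entries. The orthonormal $r$-frames of $\mathcal W$ contain an $\eta$-net in spectral norm of size at most $(3/\eta)^{kr}$. On the event in question, $X$ maps all $r$ vectors of some frame in the net to vectors of norm at most $4\eta$.

For a fixed frame, these images are independent Gaussian vectors in dimension $d-k$. Each has norm at most $4\eta$ with probability at most
$$\Big(\frac{16e\,\eta^2d}{d-k}\Big)^{(d-k)/2}\le(8\eta)^{7d/8}.$$
The total probability is at most
$$\big((3/\eta)^{1/8}(8\eta)^{7/8}\big)^{rd}\le(8\eta^{3/4})^{rd}\le\eta^{rd/2}.\qquad∎$$
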